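# Concentration by Clipping in Tight Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Zarka, Guth and Mallat proved that a soft-thresholding concentrates sparse Gaussian mixtures while barely moving their class means. Their argument rests on the oracle inequality of Donoho and Johnstone. We give a short proof which uses no oracle inequality. A soft-thresholding is the identity minus a clipping, so it nearly commutes with translation by a sparse vector, uniformly over all inputs. A thresholded class is therefore the sum of its random center, an independent thresholded noise, and a uniformly small remainder. Taking the mean and variance of this sum proves the theorem, with explicit constants and for every tight frame. A separate refinement removes the factor 2 and the logarithm from the variance bound.

## 1 Introduction

Trained deep classifiers tend to gather each class near its mean (Papyan et al., 2020). Zarka et al. (2021, Theorem 2.2) showed that one layer of soft-thresholding can have this effect. They model each class as a Gaussian mixture in dimension $d$, whose centers have sorted coefficients decaying like $r^{-s}$ in an orthogonal basis. Thresholding reduces the noise term in the within-class variance from $\sigma^2d$ to $O(\sigma^{2-1/s}\log d)$. The same quantity bounds the squared displacement of each class mean.

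Their proof treats each mixture component as an estimation problem. It quotes the oracle inequality of Donoho and Johnstone (1994), extracts a bias and a variance bound for each component, and then reassembles the mixture around the displaced centers. The oracle inequality in turn requires an analysis of the Gaussian risk as a function of the signal. A deterministic argument is also classical (Donoho, 1995; Donoho et al., 1995), but it applies only when every noise coefficient is below the threshold.

We instead compare the thresholded data with the thresholding of *the same noise without the signal*. The comparison holds for every realization of the noise and of the center, so it applies to a whole class at once.

Section 2 gives this comparison and the resulting concentration theorem. The complete proof consists of Proposition 2.1 and Appendix A, and it quotes no result on thresholding. Section 3 sharpens the bounds and is not needed for that proof.

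This note makes two contributions:

- A self-contained proof of the concentration theorem from one algebraic identity and two elementary integrals. It covers redundant tight frames with no extra step.
- A variance bound with leading constant 1 and no logarithm, together with the optimal power of $\log d$ for the displacement of class means.

## 2 Concentration by Clipping

We first establish a deterministic property of soft-thresholding, and then apply it to Gaussian mixtures.

### 2.1 Tight Frame Thresholding and Clipping

**Tight frames.** Let $F\in\mathbb R^{p\times d}$ satisfy $F^TF=\mathrm{Id}$, and let $f_1,\dots,f_p$ be its rows. Since $FF^T$ is an orthogonal projector of rank $d$, the map $F^T$ does not increase norms, $\|f_m\|\le1$, and $\sum_m\|f_m\|^2=d$. Orthogonal bases are the case $p=d$.

For a threshold $\lambda>0$, let $\rho_t(u)=\operatorname{sign}(u)\max(|u|-\lambda,0)$. Scalar functions act on vectors coordinatewise. The operator under study is
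$$\Phi(x)=F^T\rho_t(Fx).$$

**Translation by a sparse vector.** The part removed by a soft-thresholding is the clipping
$$\kappa(u)=u-\rho_t(u)=\max(-\lambda,\min(u,\lambda)).$$
This familiar identity is an instance of the decomposition of Moreau (1965). The clipping is 1-Lipschitz with values in $[-\lambda,\lambda]$, so
$$|\kappa(u)-\kappa(u')|\le\min(|u-u'|,2\lambda).\tag{1}$$

**Proposition 2.1.** *For all $v,z\in\mathbb R^d$,*
$$\Phi(v+z)=v+\Phi(z)+e,\qquad\text{with}\quad\|e\|^2\le\sum_{m=1}^p\min(|\langle v,f_m\rangle|,2\lambda)^2.\tag{2}$$

*Proof.* Since $\Phi(x)=x-F^T\kappa(Fx)$, we have $e=F^T\big(\kappa(Fz)-\kappa(Fv+Fz)\big)$. Apply (1) to each coordinate. ∎

If all coefficients of $Fz$ lie in $[-\lambda,\lambda]$, then $\Phi(z)=0$ and (2) is the classical bound for bounded noise (Donoho, 1995; Donoho et al., 1995). For Gaussian noise in an orthogonal basis, at the threshold used below, this condition fails with probability of order $(\log d)^{-1/2}$. A variance bound would then need a separate estimate on the exceptional event. Keeping the term $\Phi(z)$ removes the condition, because the bound on $e$ does not involve $z$.

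### 2.2 Concentration of Gaussian Mixtures

**Mixture model.** There are $C$ equiprobable classes, and $\operatorname{Ave}_c=C^{-1}\sum_c$. Class $c$ is a random vector $x_c\in\mathbb R^d$, with $d\ge2$, whose law is
$$\sum_k\pi_{c,k}\,\mathcal N(\mu_{c,k},\sigma^2\mathrm{Id}).\tag{3}$$
Let $\mu_c=\mathbb E\,x_c$ and $\overline\mu_c=\mathbb E\,\Phi(x_c)$. Let $\Sigma_W$ and $\overline\Sigma_W$ be the averages over $c$ of the covariances of $x_c$ and of $\Phi(x_c)$. We write $y^{(r)}$ for the coordinate of a vector $y$ with the $r$-th largest absolute value. For $A>0$ and $s>1/2$, define
$$R(t)=\frac{2s}{2s-1}\,A^{1/s}\,t^{2-1/s}.$$

**Theorem 2.2** (Zarka, Guth and Mallat, with explicit constants). *In the model (3),*
$$\operatorname{Tr}(\Sigma_W)=\operatorname{Tr}(\Sigma_M)+\sigma^2d,\qquad\text{where}\quad\operatorname{Tr}(\Sigma_M)=\operatorname{Ave}_c\sum_k\pi_{c,k}\|\mu_{c,k}-\mu_c\|^2.\tag{4}$$
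*Suppose that $\lambda=\sigma\sqrt{2\log d}$ and that, for some $A>0$ and $s>1/2$,*
$$|(F\mu_{c,k})^{(r)}|\le A\,r^{-s}\quad\text{for all }c,k,r.\tag{5}$$
*Then*
$$\operatorname{Tr}(\overline\Sigma_W)\le2\operatorname{Tr}(\Sigma_M)+2\sigma^2+2R(2\lambda),\tag{6}$$
*and for every class $c$,*
$$\|\mu_c-\overline\mu_c\|^2\le R(2\lambda).\tag{7}$$
*For $\sigma\le1$, both $\sigma^2$ and $R(2\lambda)$ are $O(\sigma^{2-1/s}\log d)$, with constants depending only on $A$ and $s$.*

The proof is in Appendix A. This statement contains the full theorem of Zarka et al. (2021), whose constants are uniform as $d\to\infty$ and $\sigma\to0$. They write (6) as an equality with an $O(\cdot)$ term, and describe and prove it as an upper bound. Section 3 shows that it cannot hold as a two-sided estimate. They assume $|(F\mu_{c,k})^{(r)}|\sim r^{-s}$, of which (5) is the upper half. They prove the result for orthogonal bases and mention that it extends to normalized tight frames. Oracle inequalities in frames are given by Haltmeier and Munk (2014).

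**Comparison with risk calculations.** The usual short proof of the oracle inequality studies the scalar risk $q(a)=\mathbb E(\rho_t(a+w)-a)^2$, with $w\sim\mathcal N(0,\sigma^2)$. It establishes
$$q(a)\le q(0)+\min(a^2,\sigma^2+\lambda^2)$$
by writing $q$ as an integral over three regions, differentiating in $a$, and finding its limit at infinity (Mallat, 2009; Johnstone, 2019; see also Jiang and Zhang, 2013, Lemma 1). Risk bounds made of a signal term and a pure noise term are also known in other settings. Brown et al. (2008) use them for block thresholding with non-Gaussian errors. Shang (2026) obtains two-sided estimates for monotone 1-Lipschitz rules, by dividing the coordinates into two sets.

We thus claim no novelty for the risk bound that follows from (2). The simplification comes from using the pointwise decomposition in its place, as Table 1 summarizes. The two integrals that remain are standard and occur in the earlier proof as well.

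*Table 1: Steps needed to prove (6) and (7) from first principles.*

| Step | Proof through the oracle inequality | Present proof |
|---|---|---|
| Energy of thresholded pure noise | one integral | one integral |
| Sum over decaying coefficients | one integral | one integral |
| Interaction of signal and noise | formula, derivative and limit of $q$ | inequality (1) |
| Bias and variance of each component | extracted from the risk | not needed |
| Spread of the displaced centers | compared with the original spread | not needed |
| Class mean and variance | reassembled from the components | read from (2) |

## 3 Concentration with Sharper Bounds

The factor 2 and the logarithm in (6) can both be removed by estimating bias and variance separately. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.2,*
$$\operatorname{Tr}(\overline\Sigma_W)\le\operatorname{Tr}(\Sigma_M)+\sigma^2+R(\sigma)\qquad\text{and}\qquad\|\mu_c-\overline\mu_c\|^2\le R(\lambda).\tag{8}$$
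*If $Ad^{-s}\le\lambda\le A$, then there is a Gaussian class satisfying (5) with $F=\mathrm{Id}$ for which*
$$\|\mu_c-\overline\mu_c\|^2\ge\tfrac18A^{1/s}\lambda^{2-1/s}.\tag{9}$$

For $\sigma\le1$, the within-class variance therefore exceeds the spread of the centers by at most $O(\sigma^{2-1/s})$, in any dimension. The logarithm affects only the means. In the range of (9), their worst squared displacement has exact order $\sigma^{2-1/s}(\log d)^{1-1/(2s)}$.

## 4 Conclusion

Soft-thresholding concentrates sparse mixtures because it nearly commutes with translation by their centers. This follows from the fact that a clipping is bounded and Lipschitz. Symmetry of the noise then controls the class means, and the Gaussian density is used only to bound the energy of thresholded pure noise.

Like the original theorem, these results bound traces. A lower bound on the increase of the Fisher discriminant ratio would also have to take into account the directions in which the variance is reduced.

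## Appendix A: Proof of Theorem 2.2

For a random vector $y$, let $V(y)=\mathbb E\|y-\mathbb Ey\|^2$ be the trace of its covariance. Write $x_c=v_c+z$, where $v_c=\mu_{c,k}$ with probability $\pi_{c,k}$, and $z\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $v_c$. Then $\mathbb Ev_c=\mu_c$, $\operatorname{Ave}_cV(v_c)=\operatorname{Tr}(\Sigma_M)$ and $V(x_c)=V(v_c)+\sigma^2d$. This gives (4).

By Proposition 2.1,
$$\Phi(x_c)=v_c+\Phi(z)+e.\tag{10}$$

**The remainder.** For $t>0$, the function $r\mapsto\min(Ar^{-s},t)^2$ is non-increasing, and equals $t^2$ up to $r_0=(A/t)^{1/s}$. Hence
$$\sum_{r\ge1}\min(Ar^{-s},t)^2\le t^2r_0+\int_{r_0}^\infty A^2r^{-2s}\,dr=R(t).\tag{11}$$
By (2) and (5), every realization satisfies $\|e\|^2\le R(2\lambda)$.

**The noise.** Let $w\sim\mathcal N(0,\tau^2)$ with $0<\tau\le\sigma$, and let $\varphi$ be its density. For $u\ge0$ we have $(u+\lambda)^2\ge u^2+\lambda^2$, so $\varphi(u+\lambda)\le e^{-\lambda^2/(2\tau^2)}\varphi(u)\le\varphi(u)/d$. Thus
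$$\mathbb E\,\rho_t(w)^2=2\int_0^\infty u^2\varphi(u+\lambda)\,du\le\tau^2/d.\tag{12}$$
The bound is trivial for $\tau=0$. Summing it over the coordinates of $Fz$, for which $\tau=\sigma\|f_m\|$, gives $\mathbb E\|\Phi(z)\|^2\le\sigma^2$. Moreover $\mathbb E\,\Phi(z)=0$, because $\Phi$ is odd and $z$ is symmetric.

**Mean and variance.** Taking expectations in (10) gives $\overline\mu_c-\mu_c=\mathbb Ee$, which proves (7). Since $v_c$ and $\Phi(z)$ are independent,
$$V(\Phi(x_c))\le2V(v_c+\Phi(z))+2V(e)\le2V(v_c)+2\sigma^2+2R(2\lambda).$$
Averaging over $c$ proves (6).

Finally, $R(2\lambda)=R(1)\,\sigma^{2-1/s}(8\log d)^{1-1/(2s)}$, and $\sigma^2\le\sigma^{2-1/s}$ when $\sigma\le1$. Both are $O(\sigma^{2-1/s}\log d)$ for $d\ge2$. ∎

## Appendix B: Proof of Theorem 3.1

We keep the notation of Appendix A. A 1-Lipschitz map $g$ does not increase variance, since
$$V(g(y))\le\mathbb E\|g(y)-g(\mathbb Ey)\|^2\le V(y).\tag{13}$$
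The upper bounds follow from a scalar lemma, which is proved at the end of this appendix. It separates the classical risk bound recalled in Section 2.2 into a bias bound and a variance bound.

**Lemma B.1.** *If $a\in\mathbb R$ and $w\sim\mathcal N(0,\tau^2)$ with $\tau\le\sigma$, then*
$$|\mathbb E\,\kappa(a+w)|\le\min(|a|,\lambda)\qquad\text{and}\qquad V(\rho_t(a+w))\le\min(|a|,\sigma)^2+\tau^2/d.$$

Let $G(u)=\mathbb E\,\Phi(u+z)=u-F^T\,\mathbb E\,\kappa(Fu+Fz)$. Apply the lemma to each coordinate of $F\mu_{c,k}+Fz$, and sum using (5) and (11). This gives
$$\|G(\mu_{c,k})-\mu_{c,k}\|^2\le R(\lambda),\qquad V(\Phi(\mu_{c,k}+z))\le R(\sigma)+\sigma^2.$$
The bound on the means in (8) follows because $\overline\mu_c-\mu_c=\mathbb E(G(v_c)-v_c)$. The map $\Phi$ is 1-Lipschitz, and hence so is $G$. The law of total variance and (13) give
$$V(\Phi(x_c))=V(G(v_c))+\sum_k\pi_{c,k}V(\Phi(\mu_{c,k}+z))\le V(v_c)+R(\sigma)+\sigma^2.$$
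Averaging over $c$ completes the proof of (8).

For (9), take $F=\mathrm{Id}$ and a single component with center $\mu_c=(Ar^{-s})_{1\le r\le d}$. Since $1\le(A/\lambda)^{1/s}\le d$, at least $\frac12(A/\lambda)^{1/s}$ of its coordinates satisfy $a\ge\lambda$. For each of them, with $w\sim\mathcal N(0,\sigma^2)$, the corresponding coordinate of $\mu_c-\overline\mu_c$ is
$$\mathbb E\,\kappa(a+w)\ge\lambda-\mathbb E\max(-w,0)=\lambda-\frac{\sigma}{\sqrt{2\pi}}\ge\frac\lambda2,$$
because $\lambda\ge\sigma$ when $d\ge2$. Summing the squares proves (9).

It remains to prove Lemma B.1. By symmetry, $\mathbb E\,\kappa(a+w)=\mathbb E(\kappa(a+w)-\kappa(w))$. In absolute value, the left side is at most $\lambda$ and the right side is at most $|a|$. This is the first inequality.

For the second, (13) gives $V(\rho_t(a+w))\le\sigma^2$. In addition, $|\rho_t(a+w)|$ is the distance from $a+w$ to $[-\lambda,\lambda]$, and this interval contains $\kappa(w)$. Hence
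$$|\rho_t(a+w)|\le|a+w-\kappa(w)|=|a+\rho_t(w)|.$$
Since $\mathbb E\,\rho_t(w)=0$, (12) gives $V(\rho_t(a+w))\le\mathbb E\,\rho_t(a+w)^2\le a^2+\tau^2/d$. Taking the smaller of the two variance bounds proves the lemma. ∎
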